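\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dob}{dob}
\DeclareMathOperator{\diag}{diag}

\title{The optimal dimension-free rate of deterministic enclosures\\
for the Perron eigenvalue of a primitive dual number matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

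\begin{document}
\maketitle

\begin{abstract}
Chen and Zhang proved that the Collatz bounds for the Perron eigenvalue
$\lambda_s+\lambda_d\eps$ of a primitive dual number matrix $A=A_s+A_d\eps$
converge with rate $\sqrt\sigma$, where $\sigma$ is the ratio of the second
largest to the largest eigenvalue modulus of $A_s$. These bounds are
lexicographic and do not enclose $\lambda_d$. Assuming $|A_d|\le A_s$ entrywise,
we derive an enclosure of $\lambda_d/\lambda_s$ from the Collatz quotients. It
contains a correction of order $\min\{n\omega,\sqrt\omega\}$, where $n$ is the
order of $A$ and $\omega\le1$ is the logarithmic gap of the standard parts, and
we show that this correction is sharp. We then consider all deterministic
methods that use $k$ exact products with $A$ or $A^T$ and return an enclosure
valid for every such matrix. We measure them on the matrices whose standard
Perron vector has entries within a factor two and whose associated stochastic
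matrix has Dobrushin coefficient at most a fixed $\tau<1$, so that
$\sigma\le\tau$. When $n$ is unrestricted, the optimal worst-case length is of
exact order $\tau^k$ for $\log\lambda_s$ and $\tau^{k/2}$ for
$\lambda_d/\lambda_s$. The Collatz method attains both. In this model, certifying
the dual part takes asymptotically twice as many products as certifying the
standard part.

\medskip
\noindent\textbf{Keywords:} Dual numbers, Perron eigenvalue, Collatz method,
a posteriori error bound, matrix-vector complexity, lower bound

\noindent\textbf{MSC:} 15B48, 65F15, 65Y20
\end{abstract}

\section{Introduction}\label{sec:intro}

A dual number matrix $A=A_s+A_d\eps$, where $\eps^2=0$, records a real matrix
together with a first-order perturbation. Such matrices occur in kinematics, in
automatic differentiation and in the sensitivity analysis of Markov chains. Qi
and Cui \cite{QC} showed that $A$ has a Perron eigenvalue
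$\lambda=\lambda_s+\lambda_d\eps$ when $A_s$ is primitive. They computed it by
the Collatz method, which produces dual numbers
$\underline\lambda_k\le\lambda\le\overline\lambda_k$ and stops when both parts of
$\overline\lambda_k-\underline\lambda_k$ are small.

Let $\sigma$ be the second largest eigenvalue modulus of $A_s/\lambda_s$. Chen
and Zhang \cite{CZ} proved that $\overline\lambda_k-\underline\lambda_k$ tends to
zero $R$-linearly with rate $\sqrt\sigma$. For the error on a fixed matrix, the
square root can be removed. The analysis of the power method by Yang, Qi and Cui
\cite{YQC} bounds the subdominant terms by a polynomial in $k$ times $\sigma^k$.

These results do not say when $\lambda_d$ has been found. Dual numbers are
ordered lexicographically, so $\underline\lambda_k\le\lambda\le\overline\lambda_k$
places no restriction on $\lambda_d$ when the three standard parts are distinct.
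The constants in the convergence estimates depend on a Jordan basis of $A_s$,
which the iteration does not supply. This leaves two questions. How far can
$\lambda_d$ be from the value suggested by a narrow Collatz bracket? And how fast
can any method based on matrix-vector products shrink an interval that is
guaranteed to contain it?

In this paper we answer both questions for matrices with $|A_d|\le A_s$, the
second for deterministic methods and uniformly in the order $n$. We measure the
dual part by $\mu=\lambda_d/\lambda_s$. Theorems \ref{thm:encl} and
\ref{thm:sharp} show that a logarithmic gap $\omega\le1$ between the standard
parts of the Collatz quotients leaves a worst-case uncertainty of order
$\min\{n\omega,\sqrt\omega\}$ in $\mu$. We find the exact dimension-free bound
for every $\omega$, and the exact constant $2n-3$ for fixed $n$ and $\omega\to0$.

Our main result is Theorem \ref{thm:main}. It concerns a class of matrices on
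which one step of the iteration contracts by a factor $\tau\ge\sigma$
(Definition \ref{def:class}). On this class the error of the Collatz method after
$k$ products is $O(k\tau^k)$. Nevertheless, when $n$ is large, every
deterministic method whose output is correct for all primitive matrices with
$|A_d|\le A_s$ must return an interval for $\mu$ of length $\Omega(\tau^{k/2})$
on some matrix of the class. The method may choose arbitrary vectors adaptively
and may use $A^T$. The Collatz method attains this order. Thus a square-root rate
like that of \cite{CZ} is optimal for dimension-free guaranteed enclosures.

Several ingredients have antecedents. For $\omega=0$ our enclosure is Odoni's
bound for the average reward of a Markov chain \cite{Od}. Its dimension-free part
uses the entropy inequality behind the Donsker--Varadhan formula \cite{DV}, which
is applied to sensitivity bounds in \cite{DKPP}. Converting bounds for a free
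energy into weaker bounds for its derivative is also classical \cite{Fi}.
Entrywise perturbation bounds that are linear in $n$ and free of condition
numbers are due to O'Cinneide \cite{OC} and to Alfa, Xue and Ye \cite{AXY}. The
order $n\omega$ is implicit in the latter work. What we add to these upper bounds
are the optimal constants and the matching examples.

The lower bound follows the resisting oracle principle of Nemirovsky and Yudin
\cite{NY}. Recent matrix-vector lower bounds for linear systems
\cite{DEM,CEMMU}, which also cover randomized methods, hide the matrix by an
orthogonal or unitary change of basis. This destroys nonnegativity. The lower
bounds for value iteration in \cite{GG,LR} respect nonnegativity, but they impose
a span condition on the method. We replace the change of basis by a fractional
partition of the coordinates, built with the extreme point argument known from
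Lyapunov's convexity theorem \cite{Li}. In this partition we hide a walk with
drift on a cycle with a potential, a matrix of the type studied by Hatano and
Nelson \cite{HN}. We know of no earlier lower bound that separates the cost of
enclosing the Perron root from the cost of enclosing its derivative.

Section \ref{sec:prelim} collects notation and known facts. Section
\ref{sec:encl} proves the enclosure and its sharpness. Section \ref{sec:rate}
determines the optimal rate, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dual Numbers and Dual Number Matrices}

A dual number $a=a_s+a_d\eps$ has standard part $a_s\in\mathbb R$ and dual part
$a_d\in\mathbb R$. Products are computed with $\eps^2=0$. The same subscripts are
used for vectors and matrices. If $a_s>0$, then $a$ is invertible, and we call
\[
\ell(a)=a_d/a_s
\]
its \textbf{relative dual part}. It satisfies $\ell(ab)=\ell(a)+\ell(b)$.

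Absolute values and inequalities for real vectors and matrices are entrywise. We
write $\one$ for the vector of ones, $\|\cdot\|$ for the maximum norm and its
induced matrix norm, and $\rho(\cdot)$ for the spectral radius. We put
$\osc(\bw)=\max_iw_i-\min_iw_i$. A stochastic matrix has row sums one.
Throughout, $n\ge2$.

\subsection{The Perron Eigenvalue and the Collatz Quotients}

A dual number matrix is \textbf{primitive} if its standard part is nonnegative
and has a positive power.

\begin{theorem}[{\cite[Theorem 4.1]{QC}}]\label{thm:QC}
A primitive dual number matrix $A$ has exactly one eigenvalue
$\lambda=\lambda_s+\lambda_d\eps$ with an eigenvector whose standard part is
positive. If $\bh$ and $\by$ are the right and left Perron vectors of $A_s$, then
\begin{equation}\label{eq:perron}
\lambda_s=\rho(A_s),\qquad \lambda_d=\frac{\by^TA_d\bh}{\by^T\bh}.
\end{equation}
\end{theorem}

We put $\mu(A)=\lambda_d/\lambda_s$. Formula \eqref{eq:perron} is that of the
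derivative of a simple eigenvalue. Hence a smooth family $A(\beta)$ of real
primitive matrices satisfies
\begin{equation}\label{eq:deriv}
\frac{d}{d\beta}\log\rho(A(\beta))=\mu\bigl(A(\beta)+A'(\beta)\eps\bigr).
\end{equation}
We also use the Collatz--Wielandt inequalities for a real matrix $B\ge O$. If
$B\bw\ge c\bw$ with $\bw\ge\mathbf0$ and $\bw\ne\mathbf0$, then $\rho(B)\ge c$.
If $B\bw\le c\bw$ with $\bw>\mathbf0$, then $\rho(B)\le c$.

Let $H=\diag(\bh)$. The \textbf{associated stochastic matrix} of $A$ is
$Q=\lambda_s^{-1}H^{-1}A_sH$. Its stationary distribution is
$\pi_i=y_ih_i/\by^T\bh$, and its \textbf{Dobrushin coefficient} is
$\dob(Q)=\frac12\max_{i,l}\sum_j|q_{ij}-q_{lj}|$. It is standard \cite{Se} that
\begin{equation}\label{eq:dob}
\osc(Q\bw)\le\dob(Q)\osc(\bw),\qquad
\sigma\le\dob(Q)\le1-\sum_j\min_iq_{ij}.
\end{equation}

\begin{definition}\label{def:class}
Let $\mathcal A_n$ be the set of $n\times n$ primitive dual number matrices with
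$|A_d|\le A_s$. For $0<\tau<1$, let $\mathcal G_n(\tau)$ be the set of
$A\in\mathcal A_n$ with $\max_ih_i\le2\min_ih_i$ and $\dob(Q)\le\tau$.
\end{definition}

Up to a scaling of $A_d$, the condition $|A_d|\le A_s$ says that $A_d$ vanishes
wherever $A_s$ does. It implies $|\mu(A)|\le1$.

Let $A$ be primitive and let $\bx$ be a dual number vector with
$\bx_s>\mathbf0$. The \textbf{Collatz quotients} of $A$ at $\bx$ are the dual
numbers $r_i=(A\bx)_i/x_i$. We write
\[
\underline r=\min_ir_{i,s},\quad \overline r=\max_ir_{i,s},\quad
\omega=\log(\overline r/\underline r),\quad
\underline\mu=\min_i\ell(r_i),\quad \overline\mu=\max_i\ell(r_i).
\]
Then $\underline r\le\lambda_s\le\overline r$, so $\log\lambda_s$ is enclosed in
an interval of length $\omega$.

\section{A Sharp Enclosure for the Dual Part}\label{sec:encl}

This section treats the information contained in a single product $A\bx$.

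\begin{question}
How far can $\mu(A)$ lie outside $[\underline\mu,\overline\mu]$?
\end{question}

Define the dual number matrix $P$ by $p_{ij}=a_{ij}x_j/(A\bx)_i$. Then
$P\one=\one$, so $P_s$ is stochastic and $P_d\one=\mathbf0$. Let $\gamma>0$ be
any number with $|P_d|\le\gamma P_s$. For $A\in\mathcal A_n$ one may take
\begin{equation}\label{eq:gamma}
\gamma=2+\max_i\ell(x_i)-\min_i\ell(x_i).
\end{equation}
Indeed, $\ell(p_{ij})$ is the difference between $\ell(a_{ij})+\ell(x_j)$ and a
weighted mean of these numbers over the nonzero entries of row $i$.

For $0\le m\le1$ put
\[
\Psi(m)=\sup_{t\in\mathbb R}\,(tm-\log\cosh t)
=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m),
\]
and let $\Phi(\omega)=\max\{m\in[0,1]:\Psi(m)\le\omega\}$. The function $\Psi$ is
strictly increasing and $\Psi(m)\ge m^2/2$. Hence
$\Phi(\omega)\le\sqrt{2\omega}$.

\begin{theorem}\label{thm:encl}
Let $A\in\mathcal A_n$, $\bx_s>\mathbf0$ and $|P_d|\le\gamma P_s$. Then
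\begin{equation}\label{eq:encl}
\underline\mu-\gamma\Lambda\le\mu(A)\le\overline\mu+\gamma\Lambda,
\qquad\text{where }\ \Lambda=\min\{\Phi(\omega),\,(2n-3)(e^\omega-1)\}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix $A$ is similar to $\diag(r_i)P$ through $\diag(x_i)$, and the two have
the same Perron eigenvalue. Let $C=(c_{ij})$ be the standard part of
$\diag(r_i)P$, with Perron vectors $\bh,\by$ scaled so that $\by^T\bh=1$. Put
$q_{ij}=c_{ij}h_j/(\lambda_sh_i)$ and $\pi_i=y_ih_i$. Write
$p_{ij,d}=g_{ij}p_{ij,s}$, where $|g_{ij}|\le\gamma$ and
$\sum_jp_{ij,s}g_{ij}=0$. By \eqref{eq:perron},
\begin{equation}\label{eq:E}
\mu(A)=\sum_i\pi_i\ell(r_i)+E,\qquad
E=\sum_{i,j}\pi_iq_{ij}g_{ij}
=\frac1{\lambda_s}\sum_{i,j}y_ic_{ij}g_{ij}(h_j-h_i).
\end{equation}
It remains to show that $|E|\le\gamma\Lambda$.

Let $D_i=\sum_jq_{ij}\log(q_{ij}/p_{ij,s})$, summed over the nonzero entries. We
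have $q_{ij}/p_{ij,s}=r_{i,s}h_j/(\lambda_sh_i)$. Since $\bpi$ is stationary for
$Q$, the terms containing $\bh$ cancel on average, and
\begin{equation}\label{eq:D}
D:=\sum_i\pi_iD_i=\sum_i\pi_i\log\frac{r_{i,s}}{\lambda_s}\le\omega.
\end{equation}
For real $t$, Jensen's inequality and the convexity of $g\mapsto e^{tg}$ on
$[-\gamma,\gamma]$ give
\[
t\sum_jq_{ij}g_{ij}-D_i\le\log\sum_jp_{ij,s}e^{tg_{ij}}\le\log\cosh(t\gamma).
\]
Averaging over $i$ and maximizing over $t$, we get $\Psi(|E|/\gamma)\le\omega$.
That is, $|E|\le\gamma\Phi(\omega)$.

For the second bound, order the indices so that $h_1\ge\dots\ge h_n$. For
$1\le l<n$ put
\[
F_l^+=\sum_{i\le l<j}y_ic_{ij},\qquad F_l^-=\sum_{j\le l<i}y_ic_{ij},\qquad
d_l=F_l^+-F_l^-=\sum_{i\le l}y_i(r_{i,s}-\lambda_s).
\]
The last equality holds because $(y_ic_{ij})$ has row sums $y_ir_{i,s}$ and
column sums $\lambda_sy_j$. Each row sum of $(y_ic_{ij}h_j)$ equals the
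corresponding column sum, so
\[
h_{l+1}F_l^+\ge\sum_{i\le l<j}y_ic_{ij}h_j=\sum_{j\le l<i}y_ic_{ij}h_j\ge h_lF_l^-.
\]
It follows that
\[
\sum_{i,j}y_ic_{ij}|h_j-h_i|=\sum_{l=1}^{n-1}(h_l-h_{l+1})(F_l^++F_l^-)
\le\sum_{l=1}^{n-1}(h_ld_l+h_{l+1}d_l).
\]
Each of the $2n-2$ products on the right is at most
$(\overline r-\lambda_s)\sum_{i\le l}y_ih_i\le\overline r-\lambda_s$. For the last
one we use instead
$h_nd_{n-1}=\pi_n(\lambda_s-r_{n,s})\le\lambda_s-\underline r$. The total is at
most $(2n-3)(\overline r-\underline r)$. Since $\lambda_s\ge\underline r$,
\eqref{eq:E} gives $|E|\le\gamma(2n-3)(e^\omega-1)$.
\end{proof}

A norm bound on $A_d$ cannot replace the entrywise bound. For $\omega>0$ and
small $\eta>0$, take
\[
A=\begin{bmatrix}e^\omega-\eta&\eta\\ \eta&1-\eta\end{bmatrix}
+\begin{bmatrix}1&-1\\0&0\end{bmatrix}\eps .
\]
The quotients at $\one$ are the real numbers $e^\omega$ and $1$, but
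$\lambda_d\to1$ as $\eta\to0$, however small $\omega$ is.

We now show that $\Lambda$ cannot be improved. Let $\Phi_n(\omega)$ be the
supremum of $|\mu(RP)|$ over all $P\in\mathcal A_n$ with $P\one=\one$ and all
real positive diagonal matrices $R$ whose entries are within a factor $e^\omega$.
For $A=RP$ and $\bx=\one$ all Collatz quotients are real and $\gamma=1$ is
allowed. So Theorem \ref{thm:encl} gives $\Phi_n(\omega)\le\Lambda$.

\begin{theorem}\label{thm:sharp}
The following statements hold.
\begin{itemize}
\item[\rm(i)] $\sup_n\Phi_n(\omega)=\Phi(\omega)$ for every $\omega>0$.
\item[\rm(ii)] $\lim_{\omega\downarrow0}\Phi_n(\omega)/\omega=2n-3$ for every
$n\ge2$.
\item[\rm(iii)] $\frac1{10}\min\{n\omega,\sqrt\omega\}\le\Phi_n(\omega)
\le4\min\{n\omega,\sqrt\omega\}$ for $n\ge2$ and $0<\omega\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
All upper bounds follow from $\Phi_n(\omega)\le\Lambda$.

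(i) Fix $0<m<\Phi(\omega)$, so that $\Psi(m)<\omega$. Index the rows by the words
in $\{\pm1\}^L$. Let $P$ lead from $(b_1,\dots,b_L)$ to $(b_2,\dots,b_L,b)$ with
weight $(1+b\eps)/2$. Let $R$ equal $e^\omega$ on the set $Y$ of words with
average at least $m$, and $1$ elsewhere. We keep the notation of the preceding
proof and let $L\to\infty$.

Take $m'\in(m,1)$, and let $Q'$ be the chain that appends independent letters of
mean $m'$. Its stationary distribution $\pi'$ is a product measure. By Jensen's
inequality,
\[
\log(\lambda_sh_i)\ge\sum_jq'_{ij}\log(c_{ij}h_j/q'_{ij}).
\]
Averaging with respect to $\pi'$ gives $\log\lambda_s\ge\omega\pi'(Y)-\Psi(m')$.
By the law of large numbers $\pi'(Y)\to1$. Since $m'$ is arbitrary,
$\liminf\log\lambda_s\ge\omega-\Psi(m)$.

Next, start the chains $Q$ and $P_s$ from $\pi$. The relative entropy of their
path laws over $L$ steps is $LD$. The final state has law $\pi$ in the first
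chain and is uniform in the second. The uniform measure of $Y$ is at most
$e^{-L\Psi(m)}$ by Chernoff's bound. Relative entropy does not increase when we
retain only the event that the final state is in $Y$. Hence
$LD\ge L\Psi(m)\pi(Y)-\log2$. By \eqref{eq:D}, $D=\omega\pi(Y)-\log\lambda_s$, so
\[
(\omega-\Psi(m))\,\pi(Y)\ge\log\lambda_s-\frac{\log2}L.
\]
Therefore $\pi(Y)\to1$. By \eqref{eq:E}, $\mu(RP)$ is the $\pi$-mean of the last
letter. By stationarity all letters have the same mean. Thus
$\mu(RP)\ge m\pi(Y)-(1-\pi(Y))$, which tends to $m$.

(ii) Let $0<a,b\le\frac12$. For $i<n$ put $p_{i,i+1}=a(1-\eps)$, and for $1<i<n$
put $p_{i,i-1}=b(1+\eps)$. Let all other off-diagonal entries vanish, and choose
the diagonal so that $P\one=\one$. Then $|P_d|\le P_s$, and state $n$ is
absorbing. Let $R=\diag(1,\dots,1,e^{-\omega})$. The leading block $S$ of $P$ of
order $n-1$ is primitive. Write $\rho(S_s)=1-\kappa$. If $\kappa<1-e^{-\omega}$,
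then $1-\kappa$ is a simple dominant eigenvalue of $RP_s$. Replacing $P$ by the
primitive matrix $(1-\eta)P+\eta\one\one^T/n$ and letting $\eta\to0$, we obtain
\begin{equation}\label{eq:block}
\Phi_n(\omega)\ge\mu(S)\qquad\text{whenever }\kappa<1-e^{-\omega}.
\end{equation}

Write $I-S_s=bW(\zeta)$ with $\zeta=a/b$. The matrix $W(0)$ is triangular with
eigenvalues $0,1,\dots,1$. Gaussian elimination gives $\det W(\zeta)=\zeta^{n-1}$,
since every pivot equals $\zeta$. Hence, for small $\zeta$,
\[
\kappa=a^{n-1}b^{2-n}\varphi(\zeta),
\]
where $\varphi$ is analytic near $0$ and $\varphi(0)=1$. The Perron eigenvalue of
$S$ has dual part
\[
(a\partial_a-b\partial_b)\kappa
=\kappa\bigl(2n-3+2\zeta\varphi'(\zeta)/\varphi(\zeta)\bigr).
\]
Fix a small $\zeta$. For small $\omega$ we can choose $b$ so that
$\kappa=\omega-\omega^2<1-e^{-\omega}$. Apply \eqref{eq:block}, let $\omega\to0$,
and then let $\zeta\to0$.

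(iii) Suppose first that $n^2\omega\le5$, and take $a=b=n^2\omega/10$ in the
same example. Then $S_s$ is symmetric, with the decreasing Perron vector
$h_i=\cos((i-\frac12)\vartheta)$, where $\vartheta=\pi/(2n-1)$. We have
\[
\kappa=2a(1-\cos\vartheta)\le a\vartheta^2<\omega/2\le1-e^{-\omega}.
\]
The symmetric part of $S_d$ is $\diag(a,0,\dots,0)$. Thus
$\mu(S)\ge ah_1^2/\bh^T\bh\ge a/n=n\omega/10$, and \eqref{eq:block} applies.

If $n^2\omega>5$, use the example of order $n'=\lfloor\sqrt{5/\omega}\rfloor$,
and add $n-n'$ absorbing states on which $R=e^{-\omega}$. Since
$n'\ge\max\{2,\omega^{-1/2}\}$, the same argument gives
$\Phi_n(\omega)\ge n'\omega/10\ge\sqrt\omega/10$.
\end{proof}

\section{The Optimal Rate of Enclosure Methods}\label{sec:rate}

The Collatz method \cite{QC}, started at $\bx^0=\one$, takes $\bx^{j+1}$ to be
$A\bx^j$ divided by a dual number with positive standard part. This
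normalization affects neither the quotients $r_i^j=(A\bx^j)_i/x_i^j$ nor the
number \eqref{eq:gamma}. The bounds $\underline\lambda_j$ and
$\overline\lambda_j$ are the lexicographically smallest and largest quotients.
After $k$ products, Theorem \ref{thm:encl} at $\bx^{k-1}$ with \eqref{eq:gamma}
gives a computable enclosure of $\mu(A)$.

Theorem \ref{thm:sharp} does not show that this procedure is optimal. A method
could use all previous products, choose better vectors, or multiply by $A^T$.

\begin{definition}\label{def:method}
A \textbf{$k$-step method} successively chooses $k$ dual number vectors $\bx$ of
length $n$. For each it asks for either $A\bx$ or $A^T\bx$ and receives the exact
answer. It then returns an interval. Each choice and the output are arbitrary
deterministic functions of the earlier answers. The method \textbf{encloses} a
function of $A$ if the interval contains the value of that function for every
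$A\in\mathcal A_n$.

Let $W^d_{n,k}(\tau)$ be the infimum, over all $k$-step methods that enclose
$\mu(A)$, of the supremum of the length of the output over
$A\in\mathcal G_n(\tau)$. Define $W^s_{n,k}(\tau)$ in the same way for
$\log\lambda_s$.
\end{definition}

A method may thus be designed for given $n$, $k$ and $\tau$, and its speed is
judged only on $\mathcal G_n(\tau)$. Like the classical Collatz bounds, however,
it must remain correct when the matrix has a small spectral gap.

\begin{question}\label{q:rate}
How fast do $W^s_{n,k}(\tau)$ and $W^d_{n,k}(\tau)$ decrease with $k$, uniformly
in $n$?
\end{question}

We need four lemmas. The first gives the upper bounds. Below, $C_\tau$ denotes a
constant that depends only on $\tau$ and may change from line to line.

\begin{lemma}\label{lem:upper}
Let $A\in\mathcal G_n(\tau)$, and let $\omega_j$ be the value of $\omega$ at
$\bx^j$. For all $j\ge0$,
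\[
\omega_j\le2\tau^j,\qquad
\max_i|\ell(r_i^j)-\mu(A)|\le C_\tau(j+1)\tau^j,\qquad
\max_i\ell(x_i^j)-\min_i\ell(x_i^j)\le C_\tau .
\]
\end{lemma}

\begin{proof}
We have $\lambda^{-1}A=H(Q+F\eps)H^{-1}$ with
$F=\lambda_s^{-1}H^{-1}A_dH-\mu(A)Q$. Here $\|F\|\le2$, and $\bpi^TF\one=0$ by
\eqref{eq:perron}. Scale $\bh$ so that $\mathbf a^0=H^{-1}\one$ has entries in
$[1,2]$. Put $\mathbf a^j+\mathbf b^j\eps=(Q+F\eps)^j\mathbf a^0$. Then $\bx^j$
is a scalar multiple of $H(\mathbf a^j+\mathbf b^j\eps)$, and
\begin{equation}\label{eq:quot}
r^j_{i,s}=\lambda_s\frac{a_i^{j+1}}{a_i^j},\qquad
\ell(r_i^j)=\mu(A)+\frac{b_i^{j+1}}{a_i^{j+1}}-\frac{b_i^j}{a_i^j}.
\end{equation}
By \eqref{eq:dob}, the entries of $\mathbf a^j$ and $\mathbf a^{j+1}$ and the
number $c=\bpi^T\mathbf a^0$ lie in one subinterval of $[1,2]$ of length at most
$\tau^j$. This gives $\omega_j\le2\tau^j$.

Put $\mathbf d^j=\mathbf a^j-c\one$ and $E_l=Q^l-\one\bpi^T$. Then
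$\|\mathbf d^j\|\le\tau^j$ and $\|E_l\|\le2\tau^l$. Using $\bpi^TF\one=0$, we get
\[
\mathbf b^j=\sum_{l+m=j-1}Q^lF\mathbf a^m
=\sum_{l<j}\bigl(cE_lF\one+\one\bpi^TF\mathbf d^l\bigr)
+\sum_{l+m=j-1}E_lF\mathbf d^m .
\]
On the right, the $l$th term of the first sum has norm at most $10\tau^l$, and
the second sum has norm at most $4j\tau^{j-1}$. Hence $\|\mathbf b^j\|\le C_\tau$
and $\|\mathbf b^{j+1}-\mathbf b^j\|\le C_\tau(j+1)\tau^j$. The second claim
follows from \eqref{eq:quot}. The third holds because
$\ell(x_i^j)-b_i^j/a_i^j$ does not depend on $i$.
\end{proof}

The next lemma is the source of the square root. On a cycle of length $N$, a
drift of order $1/N$ can move the Perron root by order $1/N^2$, although the row
sums are fixed and differ by only $O(1/N^2)$. Define a doubly stochastic matrix
indexed by $\mathbb Z_N$ by
\[
(K(\beta)\bw)_z=\frac{1+\beta}2w_{z+1}+\frac{1-\beta}2w_{z-1},
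\qquad 0\le\beta\le\tfrac12 .
\]

\begin{lemma}\label{lem:cycle}
Let $N$ be a multiple of $6$ with $\theta=2\pi/N\le1/40$. There are
$\beta_1\in(0,20\theta]$, a vector $\bxi\in[1,3]^N$ and a matrix $R=\diag(R_z)$
with $|R_z-1|\le20\theta^2$ such that
\[
RK(\beta_1)\bxi=\bxi,\qquad \rho(RK(0))\ge1+\theta^2 .
\]
\end{lemma}

\begin{proof}
Take $\beta_1=19\theta^2/\sin\theta$, $\xi_z=2-\sin\theta z$ and
$R_z=\xi_z/(K(\beta_1)\bxi)_z$. Then
\[
R_z-1=\frac{19\theta^2\cos\theta z-(1-\cos\theta)\sin\theta z}{(K(\beta_1)\bxi)_z},
\]
and the denominator lies in $[1,3]$. Hence $|R_z-1|\le20\theta^2$ for all $z$,
and $R_z\ge1+3\theta^2$ for $|z|\le N/6$. Let $w_z=\cos(3\theta z/2)$ for
$|z|\le N/6$ and $w_z=0$ otherwise. Then $K(0)\bw\ge\cos(3\theta/2)\bw$, so
\[
\rho(RK(0))\ge(1+3\theta^2)(1-\tfrac98\theta^2)\ge1+\theta^2.\qedhere
\]
\end{proof}

We now place this cycle behind a chain of $k+1$ levels. Let $k\ge1$ and
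$0<\tau_0<1$, and put
\[
\alpha_t=\frac{\tau_0^t}{5-\tau_0^t}\quad(0\le t\le k),\qquad
\nu_t=\frac{\alpha_t}{\alpha_{t-1}}\quad(1\le t\le k).
\]
Then $\tau_0^t/5\le\alpha_t\le1/4$ and $1-\nu_t=(1-\tau_0)(1+\alpha_t)$. The index
set is
\[
\Omega=\{0,\dots,k\}\times\{\pm1\}\times\mathbb Z_N,\qquad M=|\Omega|=2(k+1)N .
\]
We call the coordinates of $(t,e,z)\in\Omega$ the level, the sign and the
position. Define $\bu\in\mathbb R^\Omega$ by
\[
u(0,e,z)=(1-\tau_0)(1+e\alpha_0),\qquad u(t,e,z)=1-\nu_t\quad(t\ge1).
\]
Let $J\in\{1,\dots,k\}$ and $f\in[-1,1]^N$, and let $K$ be an irreducible doubly
stochastic matrix of order $N$. Define the real nonnegative matrix
$B_{J,f,K}=T+U$ by
\begin{align*}
(T\bx)(t,e,z)&=
\begin{cases}
\tau_0\,x(0,e,z),&t=0,\\
\nu_t\,x(t-1,e,z),&t\ge1,\ t\ne J,\\
\nu_J\sum_{e'}\frac{1+ee'f_z}2\,x(J-1,e',z),&t=J,
\end{cases}\\
(U\bx)(t,e,z)&=u(t,e,z)\sum_{e',z'}K_{zz'}\,\frac{2+e'}4\,x(k,e',z').
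\end{align*}
Thus $T$ moves down the levels and keeps the sign, except at level $J$. The
matrix $U$ returns to the top level, with either sign, and moves the position by
$K$. Every state can be reached from the top level, so $B_{J,f,K}$ is
irreducible. It has a positive diagonal entry and is therefore primitive.

Put $K_0=\one\one^T/N$ and $B^*=B_{J,\one,K_0}$. The matrix $B^*$ does not depend
on $J$. For $p,q\ge0$ with $p+q\le k$, let $\mathcal P_{p,q}$ be the partition of
$\Omega$ in which each level $t$ with $p\le t\le k-q$ is one cell and every other
level is divided into two cells by the sign. Let $V_{p,q}$ be the space of
vectors that are constant on these cells. Finally, put
\[
h(t,e,z)=\begin{cases}1+e\alpha_t,&t<J,\\ 1+ef_z\alpha_t,&t\ge J.\end{cases}
\]

\begin{lemma}\label{lem:model}
Let $B=B_{J,f,K}$ and $R=\diag(1+f_z\alpha_k/2)$.
\begin{itemize}
\item[\rm(i)] The entries of $\bh$ lie in $[\frac34,\frac54]$. Moreover,
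$T\bh=\bh-\bu$ and $\bu\ge(1-\tau_0)\bh$.
\item[\rm(ii)] Suppose that $RK\bxi=\varrho\,\bxi$ with $\bxi>\mathbf0$ and
$\varrho\ge1$. Put $g(t,e,z)=(K\bxi)_z\,h(t,e,z)$. Then
$B\bg\ge(1+(1-\tau_0)(\varrho-1))\bg$. If $\varrho=1$, then $B\bg=\bg$.
\item[\rm(iii)] Let $p+q<k$ and $\bx\in V_{p,q}$. Then $B^*\bx\in V_{p+1,q}$ and
$(B^*)^T\bx\in V_{p,q+1}$. Moreover, $B\bx=B^*\bx$ if $p\le J-1\le k-q$, and
$B^T\bx=(B^*)^T\bx$ if $p\le J\le k-q$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows by substitution, using $\nu_t\alpha_{t-1}=\alpha_t$ and
$1-\nu_t=(1-\tau_0)(1+\alpha_t)$.

For (ii), note that $\sum_e\frac{2+e}4h(k,e,z)=R_z$. Hence, at the state
$(t,e,z)$, the vector $U\bg$ equals $(KRK\bxi)_z\,u=\varrho(K\bxi)_z\,u$. Since
$T$ keeps the position, $T\bg$ equals $(K\bxi)_z(h-u)$ there. So $B\bg-\bg$
equals $(\varrho-1)(K\bxi)_z\,u$, and (i) completes the proof.

For (iii), $\bx$ does not depend on the position. As $K$ is doubly stochastic,
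$U\bx$ and $U^T\bx$ depend neither on $K$ nor on the position. The vector $U\bx$
is constant on each level $t\ge1$, and $U^T\bx$ vanishes below level $k$. For
$f=\one$, level $t\ge1$ of $T\bx$ is a multiple of level $t-1$ of $\bx$. Level
$t<k$ of $T^T\bx$ is a multiple of level $t+1$ of $\bx$, plus a multiple of level
$0$ of $\bx$ when $t=0$. This gives the two inclusions. Finally, $f$ drops out of
$T\bx$ when $\bx$ is constant on level $J-1$, and it drops out of $T^T\bx$ when
$\bx$ is constant on level $J$.
\end{proof}

By (iii), a product with a vector in $V_{p,q}$ reveals the signs on at most one
more level. The next lemma forces an arbitrary method to behave in this way.

\begin{lemma}\label{lem:lift}
For every $k$-step method in dimension $n$ there are $J\in\{1,\dots,k\}$ and a
nonnegative $n\times M$ matrix $\Gamma$, with row sums $1$ and column sums $n/M$,
with the following properties.
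\begin{itemize}
\item[\rm(i)] The matrix $G=\frac Mn\Gamma^T\Gamma$ is stochastic, and its
diagonal entries are at least $1-(2k+1)M^2/n$.
\item[\rm(ii)] The method makes the same queries and receives the same answers
for all the matrices $\widehat B=\frac Mn\Gamma B\Gamma^T$ with $B=B_{J,f,K}$,
whatever $f$ and $K$ are.
\end{itemize}
\end{lemma}

\begin{proof}
We maintain a partition of $\Omega$, a vector $\bchi_C\in[0,1]^n$ for each cell
$C$, and a list $\mathcal L$ of real vectors. Initially the only cell is
$\Omega$, with $\bchi_\Omega=\one$, and $\mathcal L=\{\one\}$.

To split a cell $C$ into nonempty parts $C'$ and $C''$, consider the polytope of
all $\boldsymbol\zeta\in[0,1]^n$ with
\[
\sum_i\zeta_i\chi_{C,i}w_i=\frac{|C'|}{|C|}\,\bchi_C^T\bw
\qquad\text{for all }\bw\in\mathcal L .
\]
It contains a constant vector, so it has a vertex $\boldsymbol\zeta$. At most
$|\mathcal L|$ coordinates of a vertex lie strictly between $0$ and $1$. Set
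$\chi_{C',i}=\zeta_i\chi_{C,i}$ and $\bchi_{C''}=\bchi_C-\bchi_{C'}$. Then
\begin{equation}\label{eq:inherit}
\frac{\bchi_{C'}^T\bw}{|C'|}=\frac{\bchi_{C''}^T\bw}{|C''|}
=\frac{\bchi_C^T\bw}{|C|}\qquad\text{for all }\bw\in\mathcal L .
\end{equation}
Every refinement below is a sequence of such splits.

First refine the partition to $\mathcal P_{0,0}$. Suppose that $p$ products with
$A$ and $q$ products with $A^T$ have been answered, that the partition is
$\mathcal P_{p,q}$, and that the method submits $\bx$. Add $\bx_s$ and $\bx_d$ to
$\mathcal L$. Let $\overline\bx$ be the dual number vector on $\Omega$ with value
$\frac Mn\bchi_C^T\bx/|C|$ on each cell $C$. Both of its parts lie in $V_{p,q}$.
If $A\bx$ is requested, put $\by=B^*\overline\bx$ and refine to
$\mathcal P_{p+1,q}$. If $A^T\bx$ is requested, put $\by=(B^*)^T\overline\bx$ and
refine to $\mathcal P_{p,q+1}$. By Lemma \ref{lem:model}(iii), $\by$ has a
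constant value $y_C$ on each cell of the new partition. Give the answer
$\sum_Cy_C\bchi_C$.

After $k$ answers, refine the partition to singletons, and let $\Gamma$ have the
columns $\bchi_{\{a\}}$, $a\in\Omega$. Its row sums are $1$. Its column sums are
$n/M$ by \eqref{eq:inherit} with $\bw=\one$. So $G$ is stochastic. There were
$M-1$ splits, each with $|\mathcal L|\le2k+1$. Hence all but at most $(2k+1)M$
rows of $\Gamma$ have only the entries $0$ and $1$. Therefore
$\sum_i\Gamma_{ia}^2\ge n/M-(2k+1)M$, which proves (i).

By \eqref{eq:inherit}, every query satisfies
$\frac Mn\Gamma^T\bx=\overline\bx$. Since $\bchi_C=\sum_{a\in C}\bchi_{\{a\}}$,
the answer given to it was $\Gamma\by$. Let $p^*$ and $q^*=k-p^*$ be the total
numbers of products with $A$ and with $A^T$, and put $J=\max\{p^*,1\}$. When a
product with $A$ was requested we had $p<p^*$ and $q\le q^*$, so
$p\le J-1\le k-q$. When a product with $A^T$ was requested we had $p\le p^*$ and
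$q<q^*$, so $p\le J\le k-q$. By Lemma \ref{lem:model}(iii), the answer was
$\Gamma B\overline\bx=\widehat B\bx$ in the first case and
$\Gamma B^T\overline\bx=\widehat B^T\bx$ in the second, for all $f$ and $K$.
Since the method is deterministic, (ii) follows by induction on the queries.
\end{proof}

We can now answer Question \ref{q:rate}.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ such that the following holds for all
$0<\tau<1$ and $k\ge1$.
\begin{itemize}
\item[\rm(i)] For every $n\ge2$,
\[
W^s_{n,k}(\tau)\le2\tau^{k-1},\qquad
W^d_{n,k}(\tau)\le C_\tau\min\{\tau^{k/2},\,(n+k)\tau^k\}.
\]
These bounds are achieved by the Collatz method with \eqref{eq:gamma} and
\eqref{eq:encl}, which uses neither $A^T$ nor the value of $\tau$.
\item[\rm(ii)] If $n\ge C_0k^3\tau^{-2k}/(1-\tau)$, then
\[
W^s_{n,k}(\tau)\ge c_0(1-\tau)\,\tau^k,\qquad
W^d_{n,k}(\tau)\ge c_0(1-\tau)\,\tau^{k/2}.
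\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) At $\bx^{k-1}$, the intervals $[\log\underline r,\log\overline r]$ and
\eqref{eq:encl} are valid on all of $\mathcal A_n$. On $\mathcal G_n(\tau)$,
Lemma \ref{lem:upper} bounds their lengths by $2\tau^{k-1}$ and by
$C_\tau k\tau^k+C_\tau\min\{\tau^{k/2},n\tau^k\}$, respectively. Since
$k\tau^k\le C_\tau\tau^{k/2}$, this proves (i).

(ii) We construct a matrix in $\mathcal G_n(\tau)$ that the method cannot
distinguish from several matrices in $\mathcal A_n$ with different Perron
eigenvalues. Put
\[
N=252\lceil\tau^{-k/2}\rceil,\quad \theta=\frac{2\pi}N,\quad
\Delta=(1-\tau)\theta^2,\quad \eta=\frac\Delta{20},\quad \tau_0=\tau-3\eta .
\]
Then $\tau^{k/2}/81\le\theta\le\tau^{k/2}/40$. Since $k(1-\tau)\tau^{k-1}\le1$,
we have $3k\eta/\tau<\frac12$. So $\tau_0>0$, and $\tau_0^k>\tau^k/2$ by
Bernoulli's inequality. For a suitable absolute constant $C_0$, the assumption on
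$n$ gives $(2k+1)M^2/n\le\eta$.

Fix a $k$-step method, and take $J$, $\Gamma$ and $G$ from Lemma \ref{lem:lift}.
Then $G\ge(1-\eta)I$. For $B=B_{J,f,K}$ we have
$\widehat B^{\,l}=\frac Mn\Gamma(BG)^{l-1}B\Gamma^T$. Hence $BG$ and $\widehat B$
are primitive. They have the same nonzero eigenvalues.

\emph{A matrix in $\mathcal G_n(\tau)$.}
Let $B^\circ=B_{J,0,K_0}$ and $A^\circ=\widehat{B^\circ}$, with dual part zero.
Then $B^\circ=T+\bu\bv^T$, where $v(k,e,z)=(2+e)/(4N)$ and $\bv$ vanishes on the
other levels. Lemma \ref{lem:model}(ii) with $\bxi=\one$ gives $B^\circ\bh=\bh$.
The entries of $\bh$ are within a factor $5/3$, so $|G\bh-\bh|\le\eta\bh$.
Therefore $\rho_0=\rho(B^\circ G)$ satisfies $|\rho_0-1|\le\eta$.

Let $\bpsi$ be the Perron vector of $B^\circ G$ with $\bv^TG\bpsi=1$. Then
$(\rho_0I-TG)\bpsi=\bu>\mathbf0$. Thus $\rho(TG)<\rho_0$, and $\rho_0I-TG$ has a
nonnegative inverse. Put $\eta'=2\eta/(1-\tau_0)\le\theta^2/10$. By Lemma
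\ref{lem:model}(i),
\[
|(\rho_0I-TG)\bh-\bu|=|(\rho_0-1)\bh-T(G\bh-\bh)|\le2\eta\bh\le\eta'\bu .
\]
Applying the inverse gives $|\bh-\bpsi|\le\eta'\bpsi$. So the entries of $\bpsi$
are within a factor $\frac53\cdot\frac{1+\eta'}{1-\eta'}<2$. The same is true of
$\Gamma\bpsi$, the Perron vector of $A^\circ$, whose entries are convex
combinations of those of $\bpsi$.

Next, $\bu\ge(1-\tau_0)(1-\eta')\bpsi=(1-\tau_0-2\eta)\bpsi$ and
$A^\circ\ge\frac Mn(\Gamma\bu)(\Gamma\bv)^T$. The associated stochastic matrix of
$A^\circ$ therefore satisfies
\[
q_{ij}\ge\frac{1-\tau_0-2\eta}{1+\eta}\cdot\frac Mn(\Gamma\bv)_j(\Gamma\bpsi)_j .
\]
The first factor is at least $1-\tau_0-3\eta=1-\tau$. The second sums over $j$ to
$\bv^TG\bpsi=1$. By \eqref{eq:dob}, $A^\circ\in\mathcal G_n(\tau)$.

\emph{The standard part.}
Take $R$, $\bxi$ and $\beta_1$ from Lemma \ref{lem:cycle}. Since
$20\theta^2\le\tau^k/80\le\alpha_k/2$, there is $f\in[-1,1]^N$ with
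$R_z=1+f_z\alpha_k/2$. For $0\le\beta\le\beta_1$ put
$B(\beta)=B_{J,f,K(\beta)}$ and $A(\beta)=\widehat{B(\beta)}$. By Lemma
\ref{lem:lift}, every $A(\beta)$ gives the same answers as $A^\circ$.

By Lemma \ref{lem:model}(ii), $B(\beta_1)$ fixes a positive vector $\bg$ whose
entries are within a factor $5$. Then $G\bg\le(1+4\eta)\bg$, so
$\rho(A(\beta_1))\le1+4\eta$. The same lemma, applied to the Perron vector of the
irreducible matrix $RK(0)$, gives $\rho(B(0))\ge1+(1-\tau_0)\theta^2\ge1+\Delta$.
So $\rho(A(0))\ge(1-\eta)(1+\Delta)$. Consequently,
\begin{equation}\label{eq:gap}
\log\rho(A(0))-\log\rho(A(\beta_1))\ge\log(1+\Delta)-6\eta\ge\frac\Delta2 .
\end{equation}
If the method encloses $\log\lambda_s$, its output on $A^\circ$ contains both
logarithms. Hence $W^s_{n,k}(\tau)\ge\Delta/2\ge(1-\tau)\tau^k/(2\cdot81^2)$.

\emph{The dual part.}
By \eqref{eq:gap} and the mean value theorem, there is $\beta_*\in(0,\beta_1)$ at
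which
\[
\Bigl|\frac d{d\beta}\log\rho(A(\beta))\Bigr|\ge\frac{\Delta}{2\beta_1}
\ge\frac{(1-\tau)\theta}{40}.
\]
The family $A(\beta)$ is affine in $\beta$. Let $A'$ be its derivative, and put
\[
A^\pm=A(\beta_*)\pm\tfrac12A'\eps .
\]
Since $\beta_*\le\frac12$, we have $\frac12|K'(\beta_*)|\le K(\beta_*)$. Hence
$\frac12|A'|\le A(\beta_*)$ and $A^\pm\in\mathcal A_n$. The answers for
$A(\beta)$ do not depend on $\beta$. So $A'\bx=\mathbf0$ whenever $A\bx$ was
requested, and $(A')^T\bx=\mathbf0$ whenever $A^T\bx$ was requested. Thus $A^+$
and $A^-$ also give the same answers as $A^\circ$. If the method encloses $\mu$,
its output on $A^\circ$ contains $\mu(A^+)$ and $\mu(A^-)$. By \eqref{eq:deriv},
\[
|\mu(A^+)-\mu(A^-)|\ge\frac{(1-\tau)\theta}{40}\ge\frac{(1-\tau)\tau^{k/2}}{3240}.
\]
This proves the bound for $W^d_{n,k}(\tau)$.
\end{proof}

For fixed $\tau$, the numbers of products that are necessary and sufficient for
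enclosures of length $\delta<1$ on $\mathcal G_n(\tau)$, for all $n$, are
therefore
\[
\frac{\log(1/\delta)}{\log(1/\tau)}+O_\tau(1)\quad\text{for }\log\lambda_s,
\qquad
\frac{2\log(1/\delta)}{\log(1/\tau)}+O_\tau(1)\quad\text{for }\lambda_d/\lambda_s .
\]
This also covers methods with a stopping rule, since such a method can be made to
return $\mathbb R$ whenever it has not stopped after $k$ products.

The use of $\tau$ in place of $\sigma$ loses nothing on the hard matrices of
large order. The coordinate vectors of level $0$ are left eigenvectors of $T$ for
$\tau_0$. This eigenvalue has geometric multiplicity at least two, so it survives
the rank-one change from $T$ to $B^\circ$. For fixed $k$ and $\tau$, we have
$G\to I$ as $n\to\infty$, uniformly over all methods. Hence $A^\circ$ satisfies
$\tau^k/2\le\sigma^k\le\tau^k$ for all large $n$, and both bounds for the dual
part are then of order $(\sqrt\sigma)^k$ on this matrix.

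Finally, apply the construction to the Collatz method itself. Since $A^\circ$ is
real, the first $k$ pairs $\underline\lambda_j,\overline\lambda_j$ for $A^\pm$
have dual parts exactly zero, and their logarithmic gaps are at most $2\tau^j$.
Yet $|\mu(A^\pm)|\ge(1-\tau)\tau^{k/2}/6480$. A test on
$\overline\lambda_j-\underline\lambda_j$ with tolerance $\delta$ can thus accept
a dual part with an error of order $\sqrt\delta$, even after a run that looks
linearly convergent throughout.

\section{Conclusion}\label{sec:concl}

For primitive dual number matrices with $|A_d|\le A_s$, the Collatz quotients
enclose the relative dual part of the Perron eigenvalue after a correction, and
this correction is sharp (Theorems \ref{thm:encl} and \ref{thm:sharp}). On
$\mathcal G_n(\tau)$ the resulting enclosure converges with rate $\sqrt\tau$,
uniformly in $n$. No deterministic method based on products with $A$ and $A^T$
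that is valid on $\mathcal A_n$ has a better dimension-free rate (Theorem
\ref{thm:main}).

The lower bound concerns guaranteed enclosures in high dimension. If $n$ is
fixed, or if membership in $\mathcal G_n(\tau)$ is known in advance, the rate
$\tau$ is available by Theorem \ref{thm:main}(i) and Lemma \ref{lem:upper}. We
have not treated randomized methods or optimized the dependence on $1-\tau$. For
fixed $\tau$, the least order $n$ at which a length of order $\tau^{k/2}$ becomes
unavoidable lies between constant multiples of $\tau^{-k/2}$ and $k^3\tau^{-2k}$,
and we leave its exact size open.

\end{document}
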